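\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bA}{\mathbf A}
\newcommand{\bM}{\mathbf M}
\newcommand{\bD}{\mathbf D}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\lab}{\operatorname{lab}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Exact network flow restoration of images\\ in expected linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an exact multiresolution minimum cut algorithm whose work at a node
is bounded in terms of the stability of that node, with no factor depending
on the size of the network. On every network of size $m$, after a shift of
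the terminal capacities by one random scalar of relative size $\delta$, it
needs $O(m\delta^{-\theta})$ operations in expectation. Here $\theta>4/5$ is
arbitrary, and on lattices every $\theta>0$ is allowed. Without a shift it is
never more than a constant factor slower than the best maximum flow bound. As a
consequence, the Ising energies $U_1$ and $U_2$ of an arbitrary image are
minimized exactly in expected linear time when the external field, or the
brightness offset, is random.
\end{abstract}

\section{Introduction}

This paper concerns the minimum cut problem and the minimization of
\begin{align*}
U_1(\bx)&=\la\sum_i|y_i-x_i|+\sum_{i,j}\be_{ij}|x_i-x_j|,\\
U_2(\bx)&=\sum_i\la_i(y_i-x_i)^2+\sum_{i,j}\be_{ij}(x_i-x_j)^2
\end{align*}
over $\bx\in\{0,\ldots,L-1\}^n$. The minimizers are the maximum a posteriori
(MAP) estimates of an image from its corrupted version $\by$ in two Ising
models.

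Greig, Porteous and Seheult \cite{GPS} solved the binary case by a minimum
cut. Zalesky \cite{Z} reduced both $U_1$ and $U_2$ to minimum cuts and proposed
a multiresolution algorithm, the MNFC. It solves blocks of the network under
the two extreme boundary conditions, fixes the nodes at which the solutions
agree, and repeats on the rest. His bound is $O(n^3)$, but he observed
$O(n)$ behavior on real images.

The worst case bounds have since improved greatly. Hochbaum \cite{H}
minimizes $U_1$ by one parametric flow, and $O(\log L)$ cuts of the size of the
image also suffice \cite{C,DS}. Convex priors such as $U_2$ are treated in
\cite{AHO,I}. A minimum cut can be found in $O(n\log^3n)$ time when the pixel
graph is planar \cite{BK} (see \cite{GK} for a slight improvement). For general
networks of size $m$ with polynomially bounded integer capacities the bound
$m^{1+o(1)}$ of \cite{CK,BC} was recently lowered to $m\log^{O(1)}m$ by Wice
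\cite{W}. None of these bounds is linear.

We attach to each node $i$ a \emph{margin} $\gamma_i$. It is the change of the
terminal capacities, per edge, that is needed to move $i$ across the minimum
cut. Let $d_i-1$ be the degree of $i$, let $m=\sum_id_i$, and let $\be$ bound the
nonterminal capacities. Our algorithm finds an exact minimum cut in
\begin{equation}\label{e:main}
O\Big(\sum_i d_i\min\big\{\Phi,\ 1+(\be/\gamma_i)^{\theta}\big\}\Big)
\end{equation}
expected operations. Here $\Phi$ is the cost per edge of any maximum flow
algorithm, for instance that of \cite{W}, and $\theta$ is any number in
$(4/5,1)$, or in $(0,1)$ on a lattice.

The essential point is that $\theta<1$ and that no power of $\log n$ is hidden
in the second term. If the terminal capacities are shifted by one random
scalar, then $\gamma_i^{-\theta}$ is integrable and (\ref{e:main}) has
expectation $O(m)$, which is optimal. This is a smoothed bound in the spirit of
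\cite{ST}, with a single random number. The image and the graph are arbitrary,
and no noise model is assumed. We do not prove a linear bound for every
prescribed value of the shift. Stability of MAP instances has been used
before to explain the exactness of approximate algorithms \cite{LSV}; here it
controls the running time.

The algorithm and its cost are the subject of Section~\ref{s:alg}. It keeps the
scheme of the MNFC, but its levels refine a tolerance instead of a partition.
Section~\ref{s:flow} constructs the approximate flows that it uses.
Section~\ref{s:min} treats $U_1$ and $U_2$, and Section~\ref{s:appl} specializes
the results to images.

\section{A multiresolution minimum cut algorithm}\label{s:alg}

\subsection{Preliminaries and notation}

As in \cite{Z}, we count operations. Arithmetic and comparisons of real
numbers, operations on machine words, and drawing a uniform random number have
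unit cost. Our randomized algorithms always return correct answers.

Let $S$ be the set of the $n$ nonterminal nodes. The arc $(i,j)$, $i\ne j$, has
capacity $\be_{ij}\in[0,\be]$, where $\be>0$. Let $b_i$ be the capacity from
the source to $i$ minus the capacity from $i$ to the sink. Up to a constant, the
cut with source side $X\subset S$ has capacity
\[
U(X)=\sum_{i\in X,\ j\in S\setminus X}\be_{ij}-b(X).
\]
Here and below a vector evaluated on a set means the sum over that set, and
$X^c=S\setminus X$. Nodes $i,j$ are \emph{neighbors}, joined by an \emph{edge},
if $\be_{ij}+\be_{ji}>0$. Let $d_i$ be one plus the number of neighbors of $i$,
and $m=d(S)$. In a \emph{lattice network} the nodes are given points of an
integer lattice of fixed dimension, and neighbors are within a fixed distance
of each other. Implicit constants may depend on these two numbers and on
$\theta$.

Given a partition $S=W\cup B\cup E$, we may fix $W$ on the source side and $B$
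on the sink side. This gives the \emph{reduced network} on $E$, in which $b_i$
is replaced by $b_i+\sum_{j\in W}\be_{ji}-\sum_{j\in B}\be_{ij}$. We keep the
original $d_i$ in it. The proofs need only that $d_i$ is an integer larger than
the number of neighbors.

Put $U^\tau(X)=U(X)-\tau d(X)$, and let $X(\tau)$ be the largest minimizer of
$U^\tau$. The following monotonicity is known \cite{T,Z}.

\begin{prop}\label{p:mon}
(i) The largest minimizer of $U$ exists and is nondecreasing in $b$.

(ii) Let $X'(\tau)$ refer to the reduced network. If $W\subset X(\tau)$, then
$X'(\tau)\subset X(\tau)$. If $B\cap X(\tau)=\emptyset$, then
$X'(\tau)\supset X(\tau)\cap E$.
\end{prop}

\begin{proof}
(i) Let $X,\tilde X$ minimize the functions $U,\tilde U$ with $b\le\tilde b$.
By submodularity,
\[
\tilde U(X\cup\tilde X)-\tilde U(\tilde X)\le\tilde U(X)-\tilde U(X\cap\tilde X)
\le U(X)-U(X\cap\tilde X)\le0 .
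\]
So $X\cup\tilde X$ minimizes $\tilde U$, which gives both claims.

(ii) For $W=X(\tau)\setminus E$ we have $X'(\tau)=X(\tau)\cap E$. For fixed
$E$, the reduced vector $b$ increases with $W$. Apply (i).
\end{proof}

The \emph{margin} of node $i$ is
\[
\gamma_i=\big|\inf\{\tau:\ i\in X(\tau)\}\big| .
\]
By (i), changing every $b_j$ by less than $\gamma_id_j$ does not move $i$
across the cut. By (ii), fixing nodes on their sides of $X(0)$ does not
decrease the margins of the other nodes.

\subsection{Properties of nearly minimum cuts}

Dividing all capacities by $\be$, we assume here, in Section~\ref{s:steps} and in
Section~\ref{s:flow} that $\be=1$.

A \emph{flow} is a family $f_{ij}=-f_{ji}\le\be_{ij}$, $i,j\in S$. Conservation
is not required. The residual capacities and excesses are
\[
r_{ij}=\be_{ij}-f_{ij}\in[0,2],\qquad \ex_i=b_i-\sum_jf_{ij}.
\]
Write $r(X,Y)=\sum_{i\in X,j\in Y}r_{ij}$. For every flow,
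\begin{equation}\label{e:res}
U(X)=r(X,X^c)-\ex(X).
\end{equation}
The duality gap of a flow $f$ and a set $A$ is
\begin{equation}\label{e:gap}
\gap(f,A)=U(A)+\sum_{i\in S}\ex_i^+
=r(A,A^c)+\sum_{i\in A}\ex_i^-+\sum_{i\notin A}\ex_i^+\ge0 .
\end{equation}

\begin{prop}\label{p:flow}
For $0<\eps\le1$, a pair with $\gap(f,A)\le\eps m$ can be found in
$O(m\,\eps^{-2/3-o(1)})$ expected operations. On a lattice network it can be
found deterministically in $O(m\,\eps^{-o(1)})$ operations. The terms $o(1)$
tend to zero with $\eps$, uniformly in $m$.
\end{prop}

This is proved in Section~\ref{s:flow}. We next extract exact information from
such a pair. The argument adapts the expander trimming of Saranurak and Wang
\cite{SW}, which rests on push-relabel with bounded labels \cite{GT,HRW}.

\begin{prop}\label{p:trim}
Let $\gap(f,A)\le\Delta$ and $0<\sigma\le1$. In $O(m+\Delta/\sigma^2)$
operations one can find $W\subset A$ and $B\subset A^c$ such that
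\[
W\subset X(\sigma),\qquad B\cap X(-\sigma)=\emptyset,\qquad
d\big(S\setminus(W\cup B)\big)\le22\Delta/\sigma .
\]
\end{prop}

\begin{proof}
We find $B\subset A^c$ with $d(A^c\setminus B)\le11\Delta/\sigma$, and a flow
with
\begin{equation}\label{e:cert}
r(B^c,B)=0,\qquad \ex_i<\sigma d_i\quad(i\in B).
\end{equation}
Then (\ref{e:res}) gives $U^{-\sigma}(X\setminus B)<U^{-\sigma}(X)$ whenever $X$
meets $B$. So every minimizer of $U^{-\sigma}$ avoids $B$. The set $W$ is found
by the same procedure after reversing the arcs, negating $b$ and $f$, and
complementing all cuts.

Start with $B=A^c$ and saturate the arcs entering $B$. Give $i\in B$ the
\emph{load} $\ell_i=\ex_i^+$. The total load is at most $\Delta$ by
(\ref{e:gap}). Put $\Delta_k=8^{1-k}\Delta$ and $u_k=2^{-k-2}\sigma$. At the start
of round $k=1,2,\ldots$ we shall have
\begin{equation}\label{e:inv}
r(B^c,B)=0,\qquad \ell(B)\le\Delta_k,\qquad
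\ex_i\le\ell_i+3d_i\sum_{j<k}u_j\quad(i\in B).
\end{equation}
If $\ell_i<2u_kd_i$ throughout $B$, then (\ref{e:cert}) holds and we stop. This
happens at the latest when $\Delta_k<2u_k$.

Otherwise write $u=u_k$ and $h=\lceil16/u\rceil$, and let all nodes of $B$ have
label $0$. A node is \emph{active} if $\ell_i\ge2ud_i$ and $\lab(i)<h$. While
there are active nodes, take one, $i$, of lowest label. If some $j\in B$ has
$r_{ij}\ge u$ and $\lab(j)=\lab(i)-1$, push $u$ units of flow and of load from
$i$ to $j$. Otherwise increase $\lab(i)$ by one. Both operations preserve the
implication
\begin{equation}\label{e:lab}
r_{ij}\ge u\ \Longrightarrow\ \lab(i)\le\lab(j)+1\qquad(i,j\in B).
\end{equation}

A node that has been active keeps a load of at least $ud_i$. Thus the set $P$
of these nodes has $d(P)\le\Delta_k/u$. When no active node is left, choose
$a\in\{1,\ldots,h\}$ such that the nodes of label $a$ have total weight $d$ at
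most $\Delta_k/(uh)\le\Delta_k/16$. Remove the nodes of label at least $a$ from
$B$, and saturate the arcs from them to the rest of $B$.

By (\ref{e:lab}), those of these arcs that had $r_{ij}\ge u$ start at label $a$.
They bring in at most $\Delta_k/8$, and we take what they bring as the new
loads. The other arcs bring less than $ud_j$ to a node $j$, and its old load was
less than $2ud_j$. Hence (\ref{e:inv}) holds for $k+1$. The weight removed in
all rounds is at most $\sum_k\Delta_k/u_k\le11\Delta/\sigma$.

It remains to count operations. A node receiving a push is inactive, so
$\ell_i$ never exceeds the larger of $3ud_i$ and its value at the start of the
round. Therefore relabelings increase $\sum_i\lab(i)\ell_i/u$ by at most
$4h\Delta_k/u$ in total. Each push decreases this sum by one. An arc found
unsuitable for a push stays so until its tail is relabeled, so scanning arcs
costs $O(h\,d(P))$ in addition to the pushes. Keep the active nodes in buckets
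by label, and between rounds reset only the nodes that were touched. Then
round $k$ costs $O(\Delta_k/u_k^2)=O(2^{-k}\Delta/\sigma^2)$.
\end{proof}

From now on $\theta\in(4/5,1)$ is fixed. For lattice networks any
$\theta\in(0,1)$ is allowed.

\begin{thm}\label{t:sep}
For $0<\sigma\le1$, a set $Y$ with $X(-\sigma)\subset Y\subset X(\sigma)$ can be
found in $O(m\sigma^{-\theta})$ expected operations.
\end{thm}

\begin{proof}
Apply Proposition~\ref{p:flow} with $\eps=\sigma^{6/5}/44$, or with
$\eps=\sigma^2/44$ on a lattice. Then apply Proposition~\ref{p:trim} with
$\Delta=\eps m$. Together they cost $O(m\sigma^{-\theta})$, and
$E=S\setminus(W\cup B)$ has $d(E)\le m/2$. If $E\neq\emptyset$, find recursively
a set $Y'$ with $X'(-\sigma)\subset Y'\subset X'(\sigma)$ in the reduced network.
By Proposition~\ref{p:mon}(ii), $Y=W\cup Y'$ has the required property. The
costs form a geometric series.
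\end{proof}

\subsection{The algorithm}\label{s:steps}

Fix an auxiliary maximum flow algorithm that finds the largest minimizer of a
reduced network on $E$ in $O(\Phi\,d(E))$ expected operations, where $\Phi\ge1$
is known. For real capacities one may take $\Phi=n^2$ \cite{GT}. For integer
capacities bounded by a polynomial in $n$ one may take $\Phi=\log^{O(1)}n$
\cite[Corollary 5.1]{W}. At level $k$ we have a reduced network on a set $S_k$,
with largest minimizers $X_k(\tau)$.

\medskip\noindent
{\bf Step 1} (Start). Put $k=0$ and $S_0=S$.

\noindent
{\bf Step 2} (Stopping rule). If $S_k=\emptyset$, stop. If $2^{\theta k}\ge\Phi$,
solve the current network by the auxiliary algorithm and stop.

\noindent
{\bf Step 3} (Lower and upper estimates). Put $\sigma=2^{-k}$. Apply
Theorem~\ref{t:sep}, with tolerance $\sigma/2$, to the current network with $b$
replaced by $b\mp\frac32\sigma d$. This gives sets
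\[
X_k(-2\sigma)\subset Y^-\subset X_k(-\sigma),\qquad
X_k(\sigma)\subset Y^+\subset X_k(2\sigma).
\]

\noindent
{\bf Step 4} (Reduction). Fix $Y^-$ on the source side and $S_k\setminus Y^+$
on the sink side. Put $S_{k+1}=Y^+\setminus Y^-$, increase $k$, and return to
Step 2.

\subsection{The number of operations}

\begin{thm}\label{t:main}
On every network the algorithm returns the minimum cut $X(0)$, and its
expected number of operations is bounded by (\ref{e:main}). For
$0<\sigma\le1$, all nodes with $\gamma_i>\sigma\be$ are fixed within
$O(m\sigma^{-\theta})$ expected operations.
\end{thm}

\begin{proof}
Let $\be=1$. We claim that $X_k(\tau)=X(\tau)\cap S_k$ for $|\tau|\le2^{1-k}$.
This is clear for $k=0$. For $|\tau|\le2^{-k}$ we have
$Y^-\subset X_k(\tau)\subset Y^+$, so Proposition~\ref{p:mon}(ii) gives
$X_{k+1}(\tau)=X_k(\tau)\cap S_{k+1}$. The claim follows. Taking $\tau=0$ shows
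that every node is fixed correctly.

The claim and Step 3 also give
$S_{k+1}\subset X(2^{1-k})\setminus X(-2^{1-k})$. So node $i$ reaches a level
$k\ge1$ only if $2^k\le4/\gamma_i$. By Step 2, every level reached has
$2^{\theta k}\le2\Phi$. Level $k$ costs $O(2^{\theta k}d(S_k))$ in expectation,
also when the auxiliary algorithm is used. Charge $O(2^{\theta k}d_i)$ to each
$i\in S_k$ and sum over $k$ to get (\ref{e:main}). For the last assertion, sum
only over the levels with $2^k\le4/\sigma$.
\end{proof}

\begin{thm}\label{t:shift}
Take any network, $0<\delta\le1$, and any numbers $w_i\ge\delta\be d_i$. Let $t$
be uniform on $[-1,1]$. An exact minimum cut of the network with $b$ replaced by
$b+tw$ is found in $O(m\delta^{-\theta})$ expected operations.
\end{thm}

\begin{proof}
Let $t_i$ be the infimum of the real $t$ for which $i$ lies in the largest
minimizer for $b+tw$. The vector $b+tw+\tau d$ lies between the two vectors
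$b+(t\pm|\tau|/(\delta\be))w$. By Proposition~\ref{p:mon}(i), the margin in the
shifted network therefore satisfies
\begin{equation}\label{e:marg}
\gamma_i\ge\delta\be\,|t-t_i| .
\end{equation}
Since $\mathbb E|t-t_i|^{-\theta}\le1/(1-\theta)$, the result follows from
Theorem~\ref{t:main}.
\end{proof}

\begin{rem}
The block rule of the MNFC has no such guarantee. Take a regular expander with
unit capacities, and let all $b_i$ equal a small positive constant. The margins
are then bounded below. But in a block of at most $n/2$ nodes, the two extreme
boundary conditions give the empty set and the whole block, so no node is
fixed.
\end{rem}

\section{Flows with a small gap}\label{s:flow}

We now prove Proposition~\ref{p:flow}. A bound $O(m/\eps)$, of the type known
for approximate matchings \cite{HK}, would give only $\theta=1$. The expectation
in Theorem~\ref{t:shift} diverges at that value.

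\subsection{Normalization and lattice networks}

We may assume $\be_{ij}=\be_{ji}$. Indeed, subtract $(\be_{ij}-\be_{ji})/2$ from
$\be_{ij}$ and from $f_{ij}$, and subtract its sum over $j$ from $b_i$. This
changes neither $r$ nor $\ex$.

We may also assume $|b_i|\le d_i$. Clip $b_i$ to $[-d_i,d_i]$ and solve the
clipped problem. Then put the nodes with $b_i=d_i$ into $A$, and those with
$b_i=-d_i$ into $A^c$. This does not increase $U(A)$. The excess of such a node
has the sign of $b_i$ for every flow. So by the last expression in
(\ref{e:gap}), undoing the clipping leaves the gap unchanged.

For a lattice network let $q=\lceil1/\eps\rceil$. Consider the $q$ diagonal
translates of the partition into cubes of side $q$. Each edge is cut by $O(1)$
of them. If $m>q$, find in $O(m)$ operations a translate that cuts $O(\eps m)$
edges, and delete these edges. If $m\le q$, delete nothing. Round the $\be_{ij}$
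and $b_i$ down to multiples of $\eps$. The components now have size
$\eps^{-O(1)}$.

By \cite{BC}, a maximum flow on $M$ arcs with integer capacities at most $C$ is
found deterministically in $M^{1+o(1)}\log(2C)$ operations. Applying this to
each component gives a pair of gap zero at cost $O(m\eps^{-o(1)})$. In the
original network this pair has gap $O(\eps m)$. Rescaling $\eps$ proves the
lattice case.

\subsection{Linear systems}

We need a linear solver whose overhead does not depend on $m$. We obtain it by
truncating the tree construction of Alon, Karp, Peleg and West \cite{AKPW} and
running the cycle updates of Kelner, Orecchia, Sidford and Zhu \cite{KOSZ}.

\begin{prop}\label{p:lin}
Consider a multigraph on $S$ and a ground node, with conductances
$C_e\in[1/\kappa,1]$, $\kappa\ge16$. Suppose that node $i$ has at most $3d_i$ edges, at
least $d_i$ of which go to the ground. Let $\bA$ be its Laplacian restricted to
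$S$. In $m\kappa^{o(1)}$ operations one can construct a matrix $\bM$ with
$\bA\preceq\bM\preceq3\bA$ and the following property. Given $\chi$ and
$0<\xi<1/2$, a vector $h$ with
$\|h-\bM^{-1}\chi\|_{\bM}\le\xi\|\bM^{-1}\chi\|_{\bM}$ is found in
$m\kappa^{o(1)}\log(1/\xi)$ expected operations.
\end{prop}

\begin{proof}
\emph{A spanning tree.} Put $\omega=\lceil\exp\sqrt{\ln\kappa}\,\rceil$,
$h_0=\lceil2+2\omega\ln(2\kappa^2)\rceil$ and $q=4h_0+1$. Let $J$ be the least
integer with $q^J\ge\kappa$. Then $q$, $J$ and $(q/\omega)^J$ are all
$\kappa^{o(1)}$. The \emph{length} of an edge is $1/C_e$. Its \emph{class} is the
least $l\ge1$ such that its length is at most $q^l$.

We maintain a \emph{ground tree} and a partition of the other nodes into trees
called \emph{clusters}. Initially these are the ground and the singletons. Level
$l=1,\ldots,J$ uses only edges of class at most $l$. While some cluster is unused
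at this level, grow from it a breadth-first tree of unused clusters, called a
\emph{ball}. There are two stopping rules.
\begin{itemize}
\item Stop as soon as the weight $d$ of the ball reaches $\kappa$. The ball is
then \emph{big}.
\item Stop after a complete layer, including layer zero, if the conductance
from the ball to unused clusters is at most $1/\omega$ times the conductance
between clusters of the ball. The ball is then \emph{small}.
\end{itemize}
Join each big ball to the ground by a new edge of length $q^{l+1}$. Then,
simultaneously, attach every small ball that has an edge of class at most $l$
to the resulting ground tree, using one such edge. The other small balls are
the new clusters. A level costs $O(m)$, and after level $J$ the ground tree
spans the graph.

Every ball has at most $2\kappa$ nodes. The conductance between its clusters is at
least $1/\kappa$ after layer one. It is multiplied by more than $1+1/\omega$
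with each further complete layer, and it stays below $2\kappa$ until the ball
is big. So the depth of a ball is at most $h_0$. By induction, a ball of level
$l$ has diameter at most $(4h_0+1)q^l=q^{l+1}$, and after level $l$ the ground
tree has radius at most $4q^{l+1}$ about the ground.

Let $\bM$ be the restricted Laplacian with the new edges included. Fix a vector
$h$ and a big ball, with its new edge at node $o$. The original ground
edges of the ball have total conductance at least one, so their energy is at
least $h_v^2$ for some node $v$ of the ball. The tree path from $o$ to $v$ has
energy at least $(h_o-h_v)^2/q^{l+1}$. Hence $h_o^2/q^{l+1}$ is at most twice the
sum of these energies. Big balls are disjoint, so $\bM\preceq3\bA$.

An edge is \emph{settled} at the first level $l$, not less than its class,
after which its ends lie in one cluster or both lie in the ground tree. The
edge and the tree path between its ends then have total length at most
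$R_e=9q^{l+1}$. Let $G_l$ be the conductance of the edges of class at most $l$ not
settled before level $l$. Such an edge remains unsettled only if it joins two
small balls, and then it was counted when the earlier of them stopped. So these
remaining edges have conductance at most $G_l/\omega$. If class $k$ has $m_k$
edges, we get $G_l\le\sum_{k\le l}m_kq^{1-k}\omega^{k-l}$ and
\[
Z:=\sum_eC_eR_e\le\sum_l9q^{l+1}G_l\le27mJq^2(q/\omega)^J=m\kappa^{o(1)}.
\]

\emph{Cycle updates.} Let $h^*=\bM^{-1}\chi$, and let $\psi^*$ be the current
induced by $h^*$. For any current $\psi$ with net outflows $\chi$ on $S$, the
energy $\sum\psi_e^2/C_e$ exceeds that of $\psi^*$ by
$\mathcal E=\sum(\psi_e-\psi^*_e)^2/C_e$. For a nontree edge $e$, let $V_e$ be
the sum of the oriented voltage drops $\psi_{e'}/C_{e'}$ around its cycle. Then
$\mathcal E\le\sum_eC_eV_e^2$, the sum being over nontree edges
\cite[Lemma 4.4]{KOSZ}.

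Choose a nontree edge with probability proportional to $C_eR_e$, and subtract
$V_e/R_e$ units of current around its cycle. The energy drops by at least
$V_e^2/R_e$. So the expectation of $\mathcal E$ is multiplied by at most $1-1/Z$.

Sampling takes constant time with an alias table. On a rooted tree with $M$
nodes, after $O(M\log M)$ preprocessing, one can add current along a path to
the root, or read its voltage drop, in $O(\log M)$ operations
\cite[Section 5]{KOSZ}. We use this separately on each ball that was attached to the
ground tree, together with its attaching edge. A path to the ground meets at
most $J+1$ of these pieces. So an update costs $O(J\log\kappa)$.

With $\bD=\operatorname{diag}(d_i)$ we have $\bD/\kappa\preceq\bM\preceq18\bD$.
Start by dividing $\chi_i$ equally among $d_i$ original ground edges of $i$.
Then $\mathcal E\le18\kappa\|h^*\|_{\bM}^2$. After each batch of
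$\lceil Z\rceil+m$ updates, let $h_i$ be the mean of $\psi_e/C_e$ over these
$d_i$ edges. Then
\[
\|h-h^*\|_{\bM}^2\le18\|h-h^*\|_{\bD}^2\le18\kappa\,\mathcal E .
\]
Stop when $\|\bM h-\chi\|_{\bD^{-1}}\le\xi(18\kappa)^{-1}\|\chi\|_{\bD^{-1}}$.
This test implies the required accuracy, and it is passed once
$\|h-h^*\|_{\bM}\le\xi(18\kappa)^{-3/2}\|h^*\|_{\bM}$. By Markov's inequality,
the expected number of batches is $O(\log(\kappa/\xi))$.
\end{proof}

\subsection{General networks}

We follow a central path with long steps, as M\k{a}dry \cite{M} does. Like Liu
and Sidford \cite{LS}, we define a step by a barrier that is extended
quadratically outside an interval. Here edges are allowed to leave that
interval, and we charge the resulting error to the energy of the step.

Let $g(a)=a/(1+|a|)$, an increasing bijection of $\mathbb R$ onto $(-1,1)$.

\begin{prop}\label{p:edge}
Let $K\ge4$ and $a\in\mathbb R$. There are a number
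$k\ge(1+|a|+K^2)^{-2}$ and an explicit continuous function $\varphi$, with
$\varphi(0)=0$ and all slopes between $k$ and $\min\{1,25K^2k\}$, such that the
following holds. If $|v|\le K^2$, then $g(a)+\varphi(v)=g(a')$ for some real $a'$,
and
\begin{equation}\label{e:edge}
|a'-a|\le8|v|,\qquad|a'-a-v|\le41K\,v\varphi(v).
\end{equation}
\end{prop}

\begin{proof}
By symmetry let $a\ge0$, and put $R=1+a$. We choose $k$ and an interval
$I\ni0$ below, and set
\[
\varphi(v)=g(a+\bar v)-g(a)+k(v-\bar v),
\]
where $\bar v$ is the point of $I$ nearest to $v$. For $v\in I$ we have
$a'=a+v$, and (\ref{e:edge}) is trivial. Recall that $g'(a)=(1+|a|)^{-2}$.

If $R\le K$, take $I=[-R/2,R/2]$ and $k=1/(3RK^2)$. The slopes on $I$ lie in
$[4/(9R^2),4/R^2]\subset[k,12K^2k]$. Let $v\notin I$ and $|v|\le K^2$. Then
$|g(a)+\varphi(v)|\le1-\frac2{3R}+\frac1{3R}$, so $|a'|\le3R$ and
$|a'-a|\le4R\le8|v|$. Also $|\varphi(v)|\ge2/(9R)\ge2/(9K)$. Hence
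$|a'-a-v|\le9|v|\le41Kv\varphi(v)$.

If $R>K$, take $I=[-\min\{K^2,R-K/2\},\,K^2]$ and $k=(R+K^2)^{-2}$. On $I$ the
quantity $R+v$ is at least $K/2$ and varies by at most $2K^2$. So the slopes lie
in $[k,(1+4K)^2k]$. Let $v\notin I$ and $|v|\le K^2$. Then $v<-R/2$ and
$g(a+\bar v)=1-2/K$. It follows that $|\varphi(v)|\ge1/K$ and
$g(a)+\varphi(v)\ge1-2/K-1/K^2>0$. Thus $0<a'<a$. This gives $|a'-a|\le2|v|$ and
$|a'-a-v|\le3|v|\le3Kv\varphi(v)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:flow} for general networks]
\emph{The graph.} Let $K$ be the least power of two with $T:=K^3\ge48/\eps$.
Form an undirected graph from the edges of the network. Join each node $i$ to
the source by $d_i$ parallel edges of capacity $(1+b_i/d_i)/2$, and to the sink
by $d_i$ parallel edges of capacity $(1-b_i/d_i)/2$. There are at most $3m$
edges, with capacities $c_e\le1$. The cut with source side $A$ has capacity
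\[
C(A)=U(A)+\sum_i(d_i+b_i)/2 .
\]
Discard the edges with $c_e<1/T$, and let $C^*$ be the minimum cut capacity of
what remains. Each node $i$ keeps at least $d_i$ terminal edges.

Orient the edges. For a potential $p$ and $e=(i,j)$, put
$z_e(p)=c_e(p_i-p_j)$. We maintain a potential $p$ that equals $0$ at the sink
and $P$ at the source, and lies in $[0,P]$ elsewhere. We also maintain numbers
$a_e$, and let edge $e$ carry $c_eg(a_e)$. Let $\val$ be the net outflow of the
source. The \emph{imbalance} is the sum of the absolute net outflows at the
nodes of $S$; it will never exceed $m/T$. Put
\[
\Omega=\sum_e|z_e(p)-a_e| .
\]
Initially $P=1$, $p=0$ on $S$, and $a=0$. So $\Omega\le m$.

We have $|z|-g(a)z\le1+2|z-a|$ for all $z,a$, and
$\sum_eg(a_e)z_e(p)\le P(\val+m/T)$. A uniformly random level cut of $p$ has mean
capacity $\sum_e|z_e(p)|/P$. Together with weak duality, this gives
\begin{equation}\label{e:dual}
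\val-\frac mT\le C^*\le\frac1P\sum_e|z_e(p)|
\le\val+\frac mT+\frac{3m+2\Omega}P .
\end{equation}

\emph{One step.} Let $\nu=\log_2T$ and $N=82K\nu$. There are $\nu$ phases. A
phase starting with source potential $P$ doubles it, in $N$ steps of size
$s=P/N\le K^2$.

In a step, take $\varphi_e,k_e$ from Proposition~\ref{p:edge} for the current
$a_e$. Consider
\[
F(h)=\sum_e\int_0^{z_e(h)}\varphi_e(v)\,dv
\]
on potentials $h$ equal to $s$ at the source and $0$ at the sink. Clipping $h$
to $[0,s]$ does not increase $F$, so the unique minimizer $h^*$ has values in
$[0,s]$. We show below how to find $h$ with values in $[0,s]$ and
\begin{equation}\label{e:acc}
\|\nabla F(h)\|_1\le m/(TN\nu).
\end{equation}
Put $v_e=z_e(h)$, so that $|v_e|\le s$. Replace $p$ by $p+h$, and $a_e$ by the
number $a'_e$ with $g(a_e')=g(a_e)+\varphi_e(v_e)$. The net outflows on $S$
change by $\nabla F(h)$, so the imbalance stays at most $m/T$. The step
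sizes add up to less than $T$, so $|a_e|\le8T$ throughout by (\ref{e:edge}).

\emph{Growth of $\Omega$.} In a step,
$\sum_ev_e\varphi_e(v_e)$ equals $s$ times the increase of $\val$, plus
$\langle h,\nabla F(h)\rangle$. Let $P$ and $\Omega$ refer to the start of a
phase. By (\ref{e:dual}), $\val$ increases during the phase by at most
$2m/T+(3m+2\Omega)/P$. So the sum of $\sum_ev_e\varphi_e(v_e)$ over the phase is
at most
\[
\frac PN\Big(\frac{3m}T+\frac{3m+2\Omega}P\Big)\le\frac{2(3m+\Omega)}N .
\]
By (\ref{e:edge}), the phase increases $\Omega$ by at most $41K$ times this
quantity. It therefore multiplies $3m+\Omega$ by at most $1+1/\nu$. After the
last phase $P=T$ and $\Omega\le8m$.

\emph{The output.} Let $f$ be the flow on the nonterminal edges. Let $A$ be the
set of nodes of $S$ at which $p$ exceeds a uniform random threshold in $(0,T)$.
By (\ref{e:dual}), and counting the discarded edges,
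$\mathbb E\,C(A)\le\val+23m/T$.

Suppose node $i$ receives $I_i\le(d_i+b_i)/2$ from the source and has net outflow
$o_i$. It sends at most $(d_i-b_i)/2$ to the sink, so
$\ex_i^+\le(d_i+b_i)/2-I_i+|o_i|$. Summing over $i$ gives
$\gap(f,A)\le C(A)-\val+m/T$. The gap is thus a nonnegative variable of mean at
most $24m/T\le\eps m/2$. We draw thresholds until it is at most $\eps m$. This
takes at most two attempts on average.

\emph{Cost of a step.} Merge the source and the sink into a ground node, and give
edge $e$ the conductance $k_ec_e^2$. Proposition~\ref{p:lin} applies with
$\kappa=100T^4$. Use the inner product defined by $\bM/3$, and put
$\alpha=1/(9K)$. Then $F$ is $1$-strongly convex and $\alpha^{-2}$-smooth.

We apply Nesterov's method \cite{N}, starting from $x=u=0$ on $S$:
\[
y=\frac{x+\alpha u}{1+\alpha},\qquad x'=y-\alpha^2G,\qquad
u'=(1-\alpha)u+\alpha y-\alpha G,
\]
where $G=3\bM^{-1}\nabla F(y)$. Let
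$\Psi=F(x)-F(h^*)+\frac12\|u-h^*\|^2$. Initially $\Psi\le2F(0)\le mT^2$.
Smoothness gives $F(x')\le F(y)-\frac12\alpha^2\|G\|^2$. Expand
$\|u'-h^*\|^2$, and use convexity of the squared norm and $\alpha(u-y)=y-x$:
\begin{align*}
\Psi'\le{}&\alpha\Big[F(y)+\langle G,h^*-y\rangle+\tfrac12\|y-h^*\|^2-F(h^*)\Big]\\
&+(1-\alpha)\Big[F(y)+\langle G,x-y\rangle-F(h^*)+\tfrac12\|u-h^*\|^2\Big]
\le(1-\alpha)\Psi .
\end{align*}

We compute $G$ only with relative error $\xi=\alpha^2/6$. The function
$\sqrt{F-F(h^*)}$ is Lipschitz with constant $1/(\sqrt2\alpha)$, and
$\|G\|\le\alpha^{-2}\sqrt{2\Psi}$. So the error changes $\sqrt{\Psi'}$ by at most
$\alpha\xi\|G\|\le\frac\alpha4\sqrt\Psi$. Each iteration therefore still
multiplies $\sqrt\Psi$ by at most $1-\alpha/4$.

Let $h$ be $u$ clipped to $[0,s]$. All slopes are at most one, so
\[
\|\nabla F(h)\|_1\le6\sum_id_i|h_i-h_i^*|\le6\sqrt{3\kappa m}\,\|u-h^*\| .
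\]
Thus $O(K\log T)$ iterations give (\ref{e:acc}). There are $N\nu=O(K\log^2T)$
steps, and an iteration costs $mT^{o(1)}$ in expectation. The total is
$mK^2T^{o(1)}=O(m\eps^{-2/3-o(1)})$.
\end{proof}

\section{Integer minimization of $U_1$ and $U_2$}\label{s:min}

Now $S$ is the set of pixels, $\by\in\{0,\ldots,L-1\}^S$ is an arbitrary image,
and $\la,\la_i>0$. The numbers $\be,d_i,m$ are defined from the $\be_{ij}$ as
before. Let $0<\delta\le1$, and let $t$ be uniform on $[-1,1]$.

\subsection{Minimization of $U_1$}

\begin{thm}\label{t:u1}
Let $w_i\ge\delta\be d_i$. An exact minimizer of $U_1(\bx)-t\sum_iw_ix_i$ is
found in $O(m(L/\delta)^\theta)$ expected operations.
\end{thm}

\begin{proof}
We use the decomposition into layers of \cite{Z,H} and the bisection of
\cite{H,C,DS}. Up to a constant, the energy is a sum over $l=1,\ldots,L-1$ of cut
functions of the sets $\{i:x_i\ge l\}$. The $l$th network has capacities
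$\be_{ij}+\be_{ji}\le2\be$ and
$b_i=\la(2\cdot\mathbf 1_{\{y_i\ge l\}}-1)+tw_i$. By
Proposition~\ref{p:mon}(i), the largest minimizers $X_l$ decrease with $l$. So
they are the layers of an optimal image.

Put $X_0=S$ and $X_L=\emptyset$. If $X_{l'}$ and $X_{l''}$ are known and $l$ is the
middle index between $l'<l''$, compute $X_l$ in the reduced network on
$X_{l'}\setminus X_{l''}$, skipping empty networks. In round
$k=0,\ldots,\lceil\log_2L\rceil-1$, a pixel takes part in at most one such
computation. Its index $l$ is one of at most $2^k$ values that do not depend on $t$.

The reduction does not decrease margins. So by (\ref{e:marg}), the margin of the
pixel in round $k$ is at least $\delta\be D$, where $D$ is the distance from $t$
to a fixed set of at most $2^k$ points. Since $\mathbb P(D\le s)\le2^ks$, we
have $\mathbb ED^{-\theta}\le2^{\theta k}/(1-\theta)$. Apply
Theorem~\ref{t:main} and sum over $k$.
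\end{proof}

\subsection{Minimization of $U_2$}

For $U_2$ the shift is a change of brightness. Put $\rho=1+\be\max_id_i/\la_i$.

\begin{thm}\label{t:u2}
Let $\theta\in(4/5,1)$. An exact integer minimizer of $U_2$ for the data
$y_i+\delta t$ is found in $O\big(m(\rho\log L+\rho^4\delta^{-\theta})\big)$
expected operations.
\end{thm}

\begin{proof}
Let $\Lambda=\operatorname{diag}(\la_i)$. Let $\mathcal L$ be the Laplacian with
weights $\be_{ij}+\be_{ji}$, and let $\mu_i\le2(\rho-1)\la_i$ be its diagonal
entries. The solution $\bar\bx$ of $(\Lambda+\mathcal L)\bar\bx=\Lambda\by$ lies in
$[0,L-1]^S$ by the maximum principle. A Jacobi sweep multiplies the maximal error by
at most $1-1/(2\rho)$. So $O(m\rho\log L)$ operations give $\bar\bx$ to within
$1/2$ in every coordinate.

Let $\bx$ be an integer minimizer for the shifted data. Suppose that
$v=\bx-\bar\bx$ has a positive maximum at $i$. Then $x_i\ge1$ and
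$(\mathcal Lv)_i\ge0$. Decreasing $x_i$ by one does not lower the energy, so
\[
2\la_i(v_i-\delta t)\le2\big((\Lambda+\mathcal L)v\big)_i-2\la_i\delta t
\le\la_i+\mu_i .
\]
Hence $v_i\le\rho+1/2$. The same argument applies to $-v$. We can therefore compute
windows $\{x_i^0,\ldots,x_i^0+L_i\}\subset\{0,\ldots,L-1\}$, with
$L_i\le2\rho+2$, that contain $x_i$ and do not depend on $t$.

Write $x_i=x_i^0+\zeta_i$. Up to a term free of $\zeta$, the energy is
\[
\sum_i(\la_i+\mu_i)\zeta_i^2-2\sum_{i,j}\be_{ij}\zeta_i\zeta_j
+\sum_i(a_i-2\la_i\delta t)\zeta_i ,
\]
where the $a_i$ do not depend on $t$. Following \cite{Z}, substitute
$\zeta_i=\sum_{l=1}^{L_i}\zeta_i(l)$ with Boolean $\zeta_i(l)$, and replace
$\zeta_i^2$ by $\sum_l(2l-1)\zeta_i(l)$. The replacement is at least $\zeta_i^2$,
with equality when $\zeta_i(l)$ is nonincreasing in $l$. So a minimizer of the new
polynomial gives a minimizer of the energy.

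The new polynomial is a cut function with capacities at most $2\be$. Its
node $(i,l)$ has $d_{(i,l)}\le4\rho d_i$, so the network has size $O(\rho^2m)$. It
depends on $t$ only through the shift $tw$, where
\[
w_{(i,l)}=2\la_i\delta\ge\frac{\delta}{4\rho^2}\cdot2\be\,d_{(i,l)} .
\]
Theorem~\ref{t:shift} gives the cost $O\big(\rho^2m(\rho^2/\delta)^\theta\big)$.
\end{proof}

\section{Applications}\label{s:appl}

Consider images or volumes with a fixed finite neighborhood system and fixed
parameters $\la_i=\la$, $\be$, $L$. Then $m=O(n)$. Fix $\delta>0$ as small as
desired.

For \emph{every} observed image, Theorem~\ref{t:u1} computes the exact MAP
estimate of the first model, with a random uniform external field of order
$\delta$ in the prior, in $O(n)$ expected operations. Theorem~\ref{t:u2} does the
same for the second model, with a random brightness offset of at most $\delta$
gray levels. By Markov's inequality, for each image and each $\eta>0$ the expected
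cost is $O(n/\eta)$ for all values of $t$ outside a set of probability $\eta$.
Color images are treated channel by channel.

For a binary image with no shift, Theorem~\ref{t:main} still determines in
linear time all pixels whose margin exceeds a given positive constant. Only the
remaining pixels can make the exact computation superlinear. These
results are asymptotic: the constants are large, and we have not tested the
algorithm on images.

\end{document}
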